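# A Short Proof of Equilibrium Uniqueness and Convergence in Energy-Delay Efficient Power Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—This work gives a short, self-contained proof of the main theorem of Zappone, Sanguinetti, and Debbah on energy-delay power control with quality-of-service constraints. In a network with positive noise powers, the theorem states that the game has a unique Nash equilibrium, to which the best-response dynamics converge, provided that the best-response problems are feasible and the packet success functions have non-increasing elasticity. The proof differentiates the cost once and deduces that a best response cannot raise a user's power and its signal-to-interference-plus-noise ratio together. Existence, uniqueness, and convergence, synchronous or not, then follow from a single estimate. No second derivative, equilibrium existence theorem, or result on standard functions is used. The argument also gives a geometric rate for updates without delays, and it does not need the success functions to be concave.

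## I. INTRODUCTION

A wireless terminal that raises its transmit power shortens its packet delay, but it draws more power and interferes with its neighbors. When every terminal settles this trade-off for itself, the network plays a non-cooperative game. Distributed power control is then predictable if the game has a single Nash equilibrium (NE) and the best-response dynamics (BRD) reach it. Zappone, Sanguinetti, and Debbah established both facts in [1, Proposition 2], under a feasibility condition and a differential inequality on the packet success function. Their model includes circuit power, self-interference, and quality-of-service (QoS) constraints. The purpose of this paper is to give a simpler proof of that theorem.

### A. Literature review

Baccelli, Bambos, and Gast [2] proposed balancing delay against power on each link, and proved convergence to a unique equilibrium. The game in [1] extends theirs with QoS constraints and with the signal-to-interference-plus-noise ratio (SINR) model of [3].

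The proof in [1] has four stages.

1) The best response is characterized by differentiating the stationarity equation and studying its limits [1, Proposition 1, Appendix A].
2) An NE is obtained from an existence theorem for generalized games [1, Corollary 1].
3) The stationarity equation is differentiated again, now with respect to the interference [1, Lemma 2, Appendix B].
4) The best response is argued to be a standard function, by reference to [3, Proposition 4], and Yates' theorem [4] is applied.

We know of no later simplification. Related energy efficiency games are also treated through standard functions, with monotonicity and scalability checked separately [3], [5].

A second line of work studies power iterations through the ratios between power vectors. It includes two-sided scalability [6] and contraction in logarithmic coordinates [7], [8]. Piotrowski and Cavalcante [9] prove geometric convergence for positive concave maps that have a fixed point. Results of this kind can shorten the fixed-point part of the above proof. However, they assume the relevant properties of the update map, and establishing those properties is where most of the work lies.

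### B. Contributions and outline

The contributions are the following.

• One comparison inequality (Lemma 1) replaces the characterization of the best response, the proof of its uniqueness, and the checks of monotonicity and scalability. It is read off a factorization of the first derivative of the cost, and it treats active and inactive constraints together.

• The theorem of [1] follows from this inequality by a direct argument (Proposition 1). Neither proof relies on any cited result.

• Two strengthenings come at no extra cost. Updates without delays obey an explicit geometric error bound. Moreover, concavity of the success function is not needed, so the sigmoidal function excluded in [1, Remark 2] is covered.

The simplification lies in the factorization and its use. The surrounding ideas are known. Comparing two optimizers is the method of monotone comparative statics [10]. The conclusion of Lemma 1 is a non-strict, scalar form of Yates' two axioms. The use of noise to gain a contraction factor appears in [9, Eq. (18)], and the induction for asynchronous updates is that of [11, Ch. 6].

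Section II describes the model. Section III formulates the game and contains the complete proof, and Section IV concludes. The Appendix shows that the noise cannot be taken to be zero.

## II. SYSTEM MODEL

There are $K$ users, and user $k$ transmits with power $p_k\in[0,P_{\max,k}]$, where $0<P_{\max,k}<\infty$. Let $\mathcal P=\prod_k[0,P_{\max,k}]$. For $\mathbf p\in\mathcal P$, the SINR of user $k$ is

$$\gamma_k=\frac{\alpha_kp_k}{\omega_k+\phi_kp_k},\qquad \omega_k=\omega_k(\mathbf p)=\sigma_k^2+\sum_{j\ne k}\beta_{k,j}p_j. \tag{1}$$

The constants $\alpha_k$, $\phi_k$, and $\beta_{k,j}$ are non-negative, and the thermal noise power $\sigma_k^2$ is positive. This last condition is implicit in [1], and uniqueness can fail without it (see the Appendix). It ensures that

$$q=\max_k\frac{\sum_{j\ne k}\beta_{k,j}P_{\max,j}}{\sigma_k^2+\sum_{j\ne k}\beta_{k,j}P_{\max,j}}<1. \tag{2}$$

Thus $q$ is the largest share of $\omega_k$ that the other users can cause: $\omega_k(\mathbf p)-\sigma_k^2\le q\,\omega_k(\mathbf p)$ on $\mathcal P$.

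### A. Metrics

The cost of user $k$ is the weighted sum of delay and energy per bit defined in [1, Eq. (6)]:

$$c_k=\frac1R\left(\frac{\rho_k}{S_k(\gamma_k)-\lambda_k}+\frac{p_k+P_{C,k}}{S_k(\gamma_k)}\right). \tag{3}$$

Here $R>0$ is the data rate, $\rho_k>0$ the delay weight, $\lambda_k\ge0$ the packet arrival probability, and $P_{C,k}\ge0$ the circuit power. The QoS constraint is $S_k(\gamma_k)\ge\theta_k$, for a given $\theta_k>\lambda_k$. The success function $S_k$ is assumed to have two properties.

1) $S_k$ is continuous and non-decreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and $S_k(0)=0$.
2) Its elasticity $E_k(\gamma)=\gamma S_k'(\gamma)/S_k(\gamma)$ is non-increasing on the interval where $S_k(\gamma)\ge\theta_k$.

*Remark 1:* Both properties hold under the hypotheses of [1, Proposition 2]. Property 1 is part of the model there. Property 2 follows from the hypothesis [1, Eq. (19)], namely

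$$S_kS_k'-\gamma(S_k')^2+\gamma S_kS_k''\le0, \tag{4}$$

because the left-hand side of (4) equals $S_k^2E_k'$. The further assumptions of [1], that $S_k$ is concave and that $S_k(\gamma)/\gamma\to0$ at infinity, will not be used.

*Remark 2:* Properties 1 and 2 hold for $W\log_2(1+\gamma)$ and for $(1-e^{-\delta\gamma})^Q$, with $W,\delta,Q>0$. Indeed, the reciprocals of their elasticities are $(1+\gamma)\ln(1+\gamma)/\gamma$ and $(e^{\delta\gamma}-1)/(Q\delta\gamma)$. Each has the form $f(\gamma)/\gamma$ with $f$ convex and $f(0)=0$, and is therefore non-decreasing. The second success function is not concave when $Q>1$.

## III. DISTRIBUTED POWER CONTROL

### A. Game formulation

In the game $\mathcal G$, user $k$ takes $\omega_k$ as given and solves

$$\min_{p_k}\ c_k\quad\text{subject to}\quad 0\le p_k\le P_{\max,k},\quad S_k(\gamma_k)\ge\theta_k. \tag{5}$$

A vector $\mathbf p\in\mathcal P$ is an NE if every $p_k$ solves (5) with $\omega_k=\omega_k(\mathbf p)$.

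A *run* of the BRD starts from any $\mathbf p^{(0)}\in\mathcal P$. At step $t$, some users replace their powers by their responses to the others, and the rest keep theirs. An updating user $k$ may read an outdated power of user $j$, taken from a step $\tau_{k,j}(t)\in\{0,\dots,t\}$. We require only that every user updates infinitely often and that $\tau_{k,j}(t)\to\infty$.

The run is *without delays* if $\tau_{k,j}(t)=t$. This includes simultaneous updates and the sequential updates of [1, Algorithm 1]. A *round* is a block of consecutive steps in which every user updates at least once.

### B. Feasibility

Since $S_k(\gamma_k)$ is non-decreasing in $p_k$, problem (5) is feasible exactly when

$$S_k\!\left(\frac{\alpha_kP_{\max,k}}{\omega_k+\phi_kP_{\max,k}}\right)\ge\theta_k. \tag{6}$$

In that case the feasible set is an interval $[P_{\min,k},P_{\max,k}]$, where $P_{\min,k}>0$ depends on $\omega_k$. The cost is continuous on this interval, so it has a minimizer. We call any minimizer a *response* to $\omega_k$.

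If (6) fails, we define the response to be $P_{\max,k}$. This convention plays no role in the setting of [1, Lemma 1], where (6) holds throughout $\mathcal P$. It allows us to cover also the case in which feasibility is known only along one run.

### C. Analysis of $\mathcal G$ and convergence of BRD

The following lemma says that a change in interference cannot raise both the response $p$ and the ratio $p/\omega$, which determines the SINR.

*Lemma 1:* Assume Properties 1 and 2. If $p$ and $\tilde p$ are responses of one user to $\omega>0$ and $\tilde\omega>0$, respectively, then

$$p\ge\min\{1,\omega/\tilde\omega\}\,\tilde p. \tag{7}$$

*Proof:* Drop the index $k$ and put $x=p/\omega$. Then $\gamma=\alpha x/(1+\phi x)$ is a non-decreasing function of $x$ alone, and $p\,\partial\gamma/\partial p=\gamma/(1+\phi x)$. Wherever $S(\gamma)\ge\theta$, differentiating (3) at fixed $\omega$ gives

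$$R\,S(\gamma)\,\frac{\partial c}{\partial p}=1-H(p,x), \tag{8}$$

where

$$H(p,x)=\frac{E(\gamma)}{1+\phi x}\left[1+\frac{P_C}{p}+\frac{\rho}{p\,\big(1-\lambda/S(\gamma)\big)^2}\right]. \tag{9}$$

The first factor in (9) is non-negative and non-increasing in $x$. The bracket is positive, non-increasing in $x$, and strictly decreasing in $p$.

Suppose that (7) fails, that is, $p<\tilde p$ and $x<\tilde x=\tilde p/\tilde\omega$. Since $p<P_{\max}$, the power $p$ is a minimizer of (5), and raising it slightly is feasible. Hence $H(p,x)\le1$.

Since $x$ meets the QoS constraint, every power in $[x\tilde\omega,\tilde p]$ is feasible at $\tilde\omega$. Thus $\tilde p$ is also a minimizer, and lowering it slightly is feasible. Hence $H(\tilde p,\tilde x)\ge1$.

In particular, both factors of $H(\tilde p,\tilde x)$ are positive. Their monotonicity then gives $H(p,x)>H(\tilde p,\tilde x)\ge1$, a contradiction. ∎

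Taking $\omega=\tilde\omega$ in (7) shows that the response is unique. Denote the response of user $k$ to $\omega_k(\mathbf p)$ by $T_k(\mathbf p)$, so that $\mathbf T=(T_1,\dots,T_K)$ maps $\mathcal P$ into itself. By Remark 1, the next result contains [1, Proposition 2].

*Proposition 1:* Assume $\sigma_k^2>0$ and Properties 1 and 2 for all $k$.

(a) All runs of the BRD converge to the same vector $\mathbf p^\star$. After $n$ rounds of a run without delays, $|p_k-p_k^\star|\le q^nP_{\max,k}$ for all $k$.

(b) If (5) is feasible for all $k$ throughout $\mathcal P$, or merely at every update of one run, then $\mathbf p^\star$ is the unique NE of $\mathcal G$.

*Proof:* For $\varepsilon\in[0,1]$, call $\mathbf u,\mathbf v\in\mathcal P$ *$\varepsilon$-close* if $\mathbf u\ge(1-\varepsilon)\mathbf v$ and $\mathbf v\ge(1-\varepsilon)\mathbf u$ componentwise. Such vectors satisfy $|u_k-v_k|\le\varepsilon P_{\max,k}$. By (1) and (2), they also satisfy

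$$\omega_k(\mathbf u)\ge\omega_k(\mathbf v)-\varepsilon\big(\omega_k(\mathbf v)-\sigma_k^2\big)\ge(1-q\varepsilon)\,\omega_k(\mathbf v).$$

Lemma 1 yields $T_k(\mathbf u)\ge(1-q\varepsilon)T_k(\mathbf v)$. By symmetry,

$$\mathbf T\text{ maps }\varepsilon\text{-close vectors to }q\varepsilon\text{-close vectors.} \tag{10}$$

Any two vectors of $\mathcal P$ are $1$-close. Hence, by (10), the vectors $\mathbf T^n(\mathbf 0)$ and $\mathbf T^n(\mathbf T^m(\mathbf 0))$ are $q^n$-close for all $m\ge0$. So $\mathbf T^n(\mathbf 0)$ is a Cauchy sequence, and its $n$-th term is $q^n$-close to its limit $\mathbf p^\star\in\mathcal P$. Applying (10) to this pair and letting $n\to\infty$ gives $\mathbf T(\mathbf p^\star)=\mathbf p^\star$.

To prove (a), fix a run. We claim that, for each $n$, all its iterates from some step on are $q^n$-close to $\mathbf p^\star$. This is clear for $n=0$. If it holds for $n$, then eventually all the vectors read by the users are $q^n$-close to $\mathbf p^\star$. By (10), every later update of user $k$ produces a power that is $q^{n+1}$-close to $p_k^\star$. Once each user has made such an update, the claim holds for $n+1$. Without delays this takes one round, which gives the stated bound.

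To prove (b), note that a run started at an NE is constant, so by (a) any NE equals $\mathbf p^\star$. Conversely, along a run with feasible updates, (6) holds for a sequence of values of $\omega_k$ tending to $\omega_k(\mathbf p^\star)$. By continuity it holds at the limit. Hence $p_k^\star=T_k(\mathbf p^\star)$ solves (5) for every $k$, and $\mathbf p^\star$ is an NE. ∎

### D. Distributed implementation

As observed in [1, Section III-D], a user with positive SINR can recover $\omega_k=\alpha_kp_k/\gamma_k-\phi_kp_k$ from its own measurements. Equations (8) and (9) then show how to compute the response when (5) is feasible. On $[P_{\min,k},P_{\max,k}]$, the function $p\mapsto H(p,p/\omega_k)$ is non-increasing, and it is strictly decreasing wherever it is positive. The response is therefore $P_{\min,k}$ if $H\le1$ at that point, and $P_{\max,k}$ if $H\ge1$ at that point. Otherwise it is the unique root of $H=1$, which bisection finds. This is the clipped stationary point used in [1, Eq. (17)].

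## IV. CONCLUSIONS

With positive noise, feasible best-response problems, and success functions of non-increasing elasticity, the energy-delay game of [1] has a unique NE, and its BRD converges to it. The proof given here rests on two facts. By the factorization (9), a user's power changes by no larger a proportion than its interference plus noise. Because the noise is fixed, interference plus noise changes by a uniformly smaller proportion than the other users' powers. Together, these facts give existence, uniqueness, and convergence, with no concavity assumption.

## APPENDIX
## FAILURE OF UNIQUENESS WITHOUT NOISE

Take two identical users with $\sigma_k^2=\phi_k=0$ and $\alpha_k=\beta_{1,2}=\beta_{2,1}=1$. Let $S_k(\gamma)=1-e^{-\gamma}$, $\theta_k=S_k(1)$, $\lambda_k=\theta_k/2$, $\rho_k=1/4$, $P_{C,k}=1$, and $P_{\max,k}=5$. This success function is concave, and it satisfies (4) by Remarks 1 and 2.

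Against an opposing power $u\in(0,5]$, the feasible set is the non-empty interval $[u,5]$. For $4\le u\le p\le5$, (9) gives

$$H(p,p/u)\le H(u,1)=\frac{1+2/u}{e-1}<1.$$

By (8), the cost is increasing on $[u,5]$, so the response to $u$ is $u$. Every pair $(u,u)$ with $4\le u\le5$ is therefore an NE.
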